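# A Hold-Out Proof of the Margin Bound for Semi-supervised Multiview Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the generalization bound of Szedmak and Shawe-Taylor for the two-view classifier SVM_2K, with a smaller confidence term. The only convention we add concerns measurability: the feature maps are measurable and have separable range. On each subset of the labeled sample we select the function that overfits it most. Adding a point to the subset cannot lower the margin at that point. Summing this fact over the subsets produces the empirical Rademacher complexity, and the remaining deviation is an average of centered binomial variables. No ghost sample, contraction lemma or concentration inequality for suprema is needed.

## 1 Introduction

Margin bounds explain how unlabeled data can help a classifier with two views. Requiring the views to agree shrinks the function class, and with it the Rademacher complexity. Szedmak and Shawe-Taylor [1, Theorem 1] prove such a bound for the semi-supervised SVM_2K, following the supervised analysis of Farquhar et al. [2].

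Their proof rests on the method of Koltchinskii and Panchenko [3] and Bartlett and Mendelson [4]. The shortest version known to us is the textbook one, see Mohri et al. [5]. It combines a truncated loss, McDiarmid's inequality, symmetrization and the contraction lemma of Ledoux and Talagrand [6]. Recent accounts still use concentration and symmetrization, see Bandeira et al. [7, Theorem 9.5]. We use three more elementary ideas, each with its own history:

**Splitting the sample,** where one part is compared with the other, see the maximum discrepancy of Bartlett et al. [8] and the averaging over subsamples of Tolstikhin et al. [9]. Both obtain their risk bounds through concentration of a supremum.

**Adding one point,** where the optimizers with and without an example are compared, see Bousquet and Elisseeff [10], and Raginsky and Recht [11] for a deterministic treatment.

**Averaging hold-out errors,** where convexity transfers an estimate for one split to an average of dependent splits, see Hoeffding [12, Section 5] and Blum et al. [13].

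We apply these ideas to a rule that overfits on purpose. To our knowledge the resulting proof is new. Section 2 recalls the learning problem, and Section 3 states and proves the bound. Two routine facts, a binomial estimate and a passage to the limit, are proved in Appendices A and B. No result of the cited papers is assumed.

## 2 Optimization Framework

The labeled sample consists of $m=m_L$ independent pairs $(x_i,y_i)$ with distribution $P$, where $x_i=(x_i^1,x_i^2)$ and $y_i\in\{-1,1\}$. An unlabeled sample $u_1,\dots,u_{m_U}$ is drawn independently from the input marginal. View $k=1,2$ has a feature map $\phi_k$ into a Hilbert space $H_k$ and a predictor
$$f_k(x)=\langle w_k,\phi_k(x^k)\rangle+b_k .$$

SVM_2K minimizes a weighted sum of the squared norms $\|w_k\|^2$, the disagreement $\sum_j|f_1(u_j)-f_2(u_j)|$ and the slack variables $\xi_{k,i}$, subject to
$$y_if_k(x_i)\ge 1-\xi_{k,i},\qquad \xi_{k,i}\ge0,\qquad k=1,2,\quad i=1,\dots,m. \tag{1}$$
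Only the constraints (1) are used below.

Measurability is left implicit in [1]. We take each $\phi_k$ to be strongly measurable, that is, measurable with separable range. Projecting $w_k$ onto the closed span of this range preserves $f_k$ and does not increase the norm. We may therefore take $H_k$ to be separable.

## 3 Theoretical Foundation

The empirical Rademacher complexity is normalized as in [1]. With independent uniform signs $\sigma_i$,
$$\hat R_m(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac2m\sum_{i=1}^m\sigma_if(x_i)\Big| .$$

### 3.1 Bounding the Error of the Multiview Classifier

For constants $C,D\ge0$ chosen before the sample is drawn, let
$$\mathcal F_{C,D}=\Big\{\tfrac12(f_1+f_2)\ :\ \|w_k\|^2+b_k^2\le C^2\ \ (k=1,2),\quad \mathbb E_u|f_1(u)-f_2(u)|\le D\Big\}.$$
This is the class over which [1, Appendix B] defines the complexity. It contains the kernel expansions displayed in [1, Section 3.1].

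**Theorem 1.** *In the setting of Section 2, let $0<\delta<1$ and put*
$$\varepsilon=\frac1{2\sqrt m}+2\sqrt{\frac{\ln(1/\delta)}{2m}} .$$
*With probability at least $1-\delta$ over the labeled sample, all $f=\frac12(f_1+f_2)\in\mathcal F_{C,D}$ and all slacks obeying (1) satisfy*
$$P\big(\operatorname{sign}f(x)\ne y\big)\le\frac1{2m}\sum_{k=1}^2\sum_{i=1}^m\xi_{k,i}+\hat R_m(\mathcal F_{C,D})+\varepsilon .$$

Since $\ln(2/\delta)>1/2$, we have
$$\varepsilon<3\sqrt{\frac{\ln(2/\delta)}{2m}} .$$
The right side is the confidence term of [1, Theorem 1], so that theorem follows with its original constants.

### 3.2 Analyzing the Splits of the Sample

Denote the error, the margins and the hinge losses of a function $f$ by
$$e(f)=P\big(yf(x)\le0\big),\qquad t_i(f)=y_if(x_i),\qquad h_i(f)=\max\{0,\,1-t_i(f)\}.$$

**Proposition 2.** *Let $\mathcal G$ be a fixed, finite, nonempty class of measurable real functions. With probability at least $1-\delta$, every $f\in\mathcal G$ satisfies*
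$$e(f)\le\frac1m\sum_{i=1}^m h_i(f)+\hat R_m(\mathcal G)+\varepsilon. \tag{2}$$

*Proof.* Fix an ordering of $\mathcal G$. For $J\subseteq\{1,\dots,m\}$, let $g_J$ be the first maximizer in $\mathcal G$ of
$$Q_J(g)=m\,e(g)-2\sum_{i\in J}h_i(g).$$
Let $N_J=\#\{i\notin J: t_i(g_J)\le0\}$ count its errors on the held-out points. We write $\mathbb E_J$ for the average over all $2^m$ subsets, and set $\sigma_i=1$ for $i\in J$ and $\sigma_i=-1$ otherwise. The first two steps hold for every sample.

**Adding one point.** Let $i\notin J$ and $J'=J\cup\{i\}$, so that $Q_{J'}=Q_J-2h_i$. A function whose margin at $i$ is smaller than that of $g_J$ loses at least as much as $g_J$ in passing from $Q_J$ to $Q_{J'}$. It therefore still ranks behind $g_J$, because ties are broken by the same ordering. Thus $t_i(g_{J'})\ge t_i(g_J)$. It follows that
$$\mathbf 1\{t_i(g_J)\le0\}-h_i(g_{J'})\le t_i(g_{J'})-t_i(g_J). \tag{3}$$
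Indeed, if the indicator is $0$, the left side is nonpositive and the right side is nonnegative. If it is $1$, use $1-h_i(g_{J'})\le t_i(g_{J'})$ and $t_i(g_J)\le0$.

**Summing over the splits.** Sum (3) over all pairs $(J,i)$ with $i\notin J$, and divide by $2^m$. Each pair $(J',i)$ with $i\in J'$ occurs once, so
$$\mathbb E_J\Big[N_J-\sum_{i\in J}h_i(g_J)\Big]\le\mathbb E_J\sum_{i=1}^m\sigma_iy_i\,g_J(x_i)\le\frac m2\hat R_m(\mathcal G).$$
The last inequality holds because $(\sigma_iy_i)_i$ is a uniform sign vector. Each index lies in half of the subsets, so for every $f\in\mathcal G$,
$$
\begin{aligned}
m\,e(f)-\sum_{i=1}^mh_i(f)=\mathbb E_JQ_J(f)&\le\mathbb E_JQ_J(g_J)\\
&\le m\hat R_m(\mathcal G)+\mathbb E_J\big[m\,e(g_J)-2N_J\big].
\end{aligned}\tag{4}
$$

**Averaging the hold-out errors.** The last term of (4) does not involve $f$. Put $V_J=(m-|J|)\,e(g_J)-N_J$ and $V=\mathbb E_JV_J$. Then
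$$\mathbb E_J\big[m\,e(g_J)-2N_J\big]=2V+\mathbb E_J\big[(2|J|-m)\,e(g_J)\big]\le2V+\frac{\sqrt m}2. \tag{5}$$
Here $0\le e(g_J)\le1$, and $2|J|-m$ is symmetric with variance $m$, so its positive part has mean at most $\sqrt m/2$.

For fixed $J$, the function $g_J$ depends only on the examples indexed by $J$. Given these examples, $N_J$ is binomial with parameters $m-|J|$ and $e(g_J)$. Write $\mathbb E_S$ for expectation over the sample. Convexity of the exponential and the binomial estimate of Appendix A give
$$\mathbb E_S\exp(\lambda V)\le\mathbb E_J\,\mathbb E_S\exp(\lambda V_J)\le\exp(m\lambda^2/8).$$
Take $s=\sqrt{m\ln(1/\delta)/2}$ and $\lambda=4s/m$. By Markov's inequality, $V>s$ has probability at most $\exp(-2s^2/m)=\delta$. When $V\le s$, the right side of (5) is at most $m\varepsilon$, and (4) gives (2). ∎

*Proof of Theorem 1.* The term $\varepsilon$ does not depend on the size of $\mathcal G$, so (2) extends to $\mathcal F_{C,D}$ by the limit argument in Appendix B. Under any convention for $\operatorname{sign}0$, we have $P(\operatorname{sign}f(x)\ne y)\le e(f)$. Averaging (1) over the two views gives $h_i(f)\le\frac12(\xi_{1,i}+\xi_{2,i})$. Substituting these inequalities proves the theorem. ∎

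### 3.3 Comparing with the Usual Argument

The usual proof replaces the uniform deviation of a truncated loss by its mean, bounds that mean with a ghost sample, and returns from the expected complexity to the empirical one. The first and last of these moves rely on McDiarmid's inequality, which is proved by a martingale argument. An induction over the coordinates then removes the loss from the complexity.

Here the empirical complexity appears directly in (4), for every sample, so the passage to expectations and back is absent. The only exponential moment estimated is that of a binomial variable. Pairing sign vectors that differ in one coordinate is familiar from the proof of the contraction lemma. In our argument the same family $(g_J)$ serves for all coordinates, so one summation suffices. Inequality (3) also compares the classification error directly with the hinge loss, which makes truncation unnecessary.

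## A Appendix: The Binomial Estimate

The following is the Bernoulli case of Hoeffding's lemma [12], with its standard proof.

**Lemma 3.** *If $N$ is binomial with parameters $n\ge0$ and $p\in[0,1]$, then $\mathbb E\exp(\lambda(np-N))\le\exp(n\lambda^2/8)$ for all real $\lambda$.*

*Proof.* The expectation equals $\exp(n\psi(\lambda))$, where $\psi(\lambda)=\lambda p+\ln(1-p+p\exp(-\lambda))$. We have $\psi(0)=\psi'(0)=0$ and
$$\psi''(\lambda)=q(1-q)\le\frac14,\qquad q=\frac{p\exp(-\lambda)}{1-p+p\exp(-\lambda)} .$$
Hence $\psi(\lambda)\le\lambda^2/8$. ∎

## B Appendix: From Finite Classes to $\mathcal F_{C,D}$

Write $f_\theta$ for the member of $\mathcal F_{C,D}$ with admissible parameters $\theta=(w_1,b_1,w_2,b_2)$. The pairs $(\theta,e(f_\theta))$ form a subset of a separable metric space, so this subset contains a dense sequence. Let $f^{(1)},f^{(2)},\dots$ be the corresponding functions. They do not depend on the sample. Every $f\in\mathcal F_{C,D}$ is a pointwise limit of such functions whose errors also converge to $e(f)$. In particular, the supremum in $\hat R_m(\mathcal F_{C,D})$ may be taken over this sequence, so it is measurable.

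Let $A_n$ be the event that
$$e(f)\le\frac1m\sum_{i=1}^mh_i(f)+\hat R_m(\mathcal F_{C,D})+\varepsilon \tag{6}$$
holds for $f=f^{(1)},\dots,f^{(n)}$. Enlarging a class cannot lower its complexity, so Proposition 2 gives $\Pr(A_n)\ge1-\delta$. The events $A_n$ decrease, so their intersection also has probability at least $1-\delta$. On this intersection (6) holds for every $f^{(n)}$ and, by taking limits, for every $f\in\mathcal F_{C,D}$. ∎
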